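# A SHORT PROOF OF THE SHARP RITZ VALUE ESTIMATES FOR PRECONDITIONED INVERSE ITERATION APPLIED TO A SUBSPACE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give an elementary, self-contained proof of Neymeyr's sharp estimates for the Ritz values of preconditioned inverse subspace iteration. The matrix $A$ is real, symmetric and positive definite, and the preconditioner satisfies $\|I-B^{-1}A\|_A\le\gamma<1$. The proof consists of two secant inequalities, one completed square and one orthogonal projection. It does not search for the case of poorest convergence, and it needs neither a monotonicity lemma nor an induction on the subspace dimension. We obtain the exact bound and show that it can be attained for each Ritz value separately.

*2000 Mathematics Subject Classification.* 65F15, 65N25.

*Key words and phrases.* Symmetric eigenvalue problem, subspace iteration, preconditioning, Ritz values, Temple's inequality.

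## 1. INTRODUCTION

Let $A\in\mathbf R^{n\times n}$ be a symmetric positive definite matrix, and suppose that a few of its smallest eigenvalues are wanted. We denote the eigenvalues, of any multiplicity, by $0<\lambda_1\le\dots\le\lambda_n$ and corresponding orthonormal eigenvectors by $z_1,\dots,z_n$. We write $(\cdot,\cdot)$ and $|\cdot|$ for the Euclidean inner product and norm, $\|x\|_A=(x,Ax)^{1/2}$ for the energy norm, and $\lambda(x)=(x,Ax)/(x,x)$ for the Rayleigh quotient.

Let $B^{-1}$ be a preconditioner, not necessarily symmetric, with

$$\|I-B^{-1}A\|_A\le\gamma,\qquad \gamma\in[0,1[. \tag{1.1}$$

Preconditioned inverse iteration (PINVIT) maps $x$ to $x-B^{-1}(Ax-\lambda(x)x)$. Its subspace version (SPINVIT) acts on a matrix $V=[v_1,\dots,v_s]$ of Ritz vectors,

$$V^TV=I,\qquad V^TAV=\Theta=\operatorname{diag}(\theta_1,\dots,\theta_s),\qquad \theta_1\le\dots\le\theta_s. \tag{1.2}$$

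One step forms

$$\tilde V=V-B^{-1}(AV-V\Theta)=A^{-1}V\Theta+(I-B^{-1}A)(V-A^{-1}V\Theta) \tag{1.3}$$

and computes the Ritz values $\theta_1'\le\dots\le\theta_s'$ of $A$ in the column space of $\tilde V$.

The main theorem of Neymeyr [8, Theorem 3.3] states that

$$\theta_i'\le\lambda_{k,k+1}(\theta_i,\gamma)\qquad\text{if }\theta_i\in[\lambda_k,\lambda_{k+1}[,$$

and that this estimate is sharp for each $i$. For $\theta\in[\lambda_k,\lambda_{k+1}[$ we write the bound as

$$\lambda_{k,k+1}(\theta,\gamma)=\theta\left(\rho^2+\frac{D\,(\rho-\gamma)^2}{(\lambda_k+\lambda_{k+1}-\theta)^2}\right)^{-1}, \tag{1.4}$$

where

$$D=(\theta-\lambda_k)(\lambda_{k+1}-\theta),\qquad \rho=\left(1+\frac{(1-\gamma^2)D}{\lambda_k\lambda_{k+1}}\right)^{1/2}\ge1 .$$

Appendix A shows that (1.4) is the function in [8, (2.5)], once a misprint there is corrected.

Earlier estimates, which are not sharp, are due to D'yakonov and Orekhov [3] for the vector iteration and to Bramble, Pasciak and Knyazev [2] for the subspace iteration. The proof in [8] reduces SPINVIT to PINVIT and then invokes the two papers [6, 7]. Knyazev and Neymeyr [4] replaced the bound by a shorter and slightly weaker one (Corollary 3.3 below). In [5] they shortened the analysis of the vector iteration by integrating a gradient flow, and they asked for a proof at textbook level.

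The simplest proof for the vector iteration known to us is that of Argentati, Knyazev, Neymeyr, Ovtchinnikov and Zhou [1]. It shows that a worst case exists, verifies a constraint qualification, and derives a cubic equation from the Karush–Kuhn–Tucker conditions. A sign analysis of the coefficients confines the worst case to a plane spanned by two eigenvectors. The planar problem is then solved, and the different planes are compared. Yserentant [10] gives a short direct argument, but its bound is not sharp. Further estimates for block iterations can be found in [11, 12].

The proof given here dispenses with the optimization problem. We choose a weight matrix $L=\gamma I+c\,\theta A^{-1}$ with an explicit constant $c$, and complete a square in the norm induced by $L^{-1}$. This yields (1.4) in every dimension at once. The argument needs only $\lambda(x)\le\theta$ rather than $\lambda(x)=\theta$, so it applies directly to all vectors of a subspace.

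Several ingredients are borrowed.

- The ball of possible iterates, the reduction of SPINVIT to a vector estimate, and the extremal examples built with a reflection are due to Neymeyr [6, 7, 8]. Orthogonal splittings of the block iteration appear in [8, 11].
- The relation of the worst case to a shifted inverse iteration, known from [5, 6], explains the form of $L$.
- Our first secant inequality is a form of Temple's inequality, which is also used in [5, 8]. Bounding a function of $A$ by a secant is the classical way to prove the Kantorovich inequality.
- The Cauchy–Schwarz inequality and a completed square are used in [5, Theorem 2.2] and [1, Section 4], respectively, to show that the Rayleigh quotient improves at all.

What appears to be new is that the weight $L$ turns this last, qualitative argument into the sharp estimate. We use without proof only the spectral theorem, the Courant–Fischer principle, and the interlacing inequalities $\lambda_i\le\theta_i\le\lambda_{i+n-s}$ (see [9]).

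Section 2 proves the estimate for vectors. Section 3 transfers it to subspaces and proves sharpness; the main result is Theorem 3.2. Section 4 contains an example.

## 2. THE VECTOR ITERATION (PINVIT)

Fix $\gamma\in[0,1[$ and $\theta\in[\lambda_k,\lambda_{k+1}[$. Dividing $A$ and $B$ by $\theta$ changes neither (1.1) nor $\tilde V$. It divides all eigenvalues, all Rayleigh quotients and the bound (1.4) by $\theta$. We may therefore **normalize $\theta=1$**, and we do so in this section except in the statement of Theorem 2.3. Put

$$\alpha=\lambda_k\le1<\beta=\lambda_{k+1},\qquad \mathcal Z=\operatorname{span}\{z_k,z_{k+1}\},$$

and

$$\xi=\frac{\alpha+\beta-1}{\alpha\beta}=1+\frac D{\alpha\beta},\qquad c=\frac{\rho-\gamma}{\xi}>0,\qquad L=\gamma I+cA^{-1}.$$

The matrix $L$ is symmetric positive definite. Since $\rho^2-\gamma^2=(1-\gamma^2)\xi$, we have

$$\gamma+c\xi=\rho,\qquad c(\rho+\gamma)=1-\gamma^2. \tag{2.1}$$

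The first lemma compares $A^{-1}$ and $L^{-1}$ with their secants through $\alpha$ and $\beta$.

**Lemma 2.1.** *Let $h(t)=\dfrac{c+\gamma\alpha\beta/t}{(\gamma\alpha+c)(\gamma\beta+c)}$. Every $x\ne0$ satisfies*

$$(x,A^{-1}x)\ge\frac{\alpha+\beta-\lambda(x)}{\alpha\beta}\,|x|^2, \tag{2.2}$$

$$(x,L^{-1}x)\le h(\lambda(x))\,(x,Ax). \tag{2.3}$$

*Both are equalities if $x\in\mathcal Z$.*

*Proof.* For $t>0$ we have

$$\frac1t-\frac{\alpha+\beta-t}{\alpha\beta}=\frac{(t-\alpha)(t-\beta)}{\alpha\beta\,t},\qquad
t\,h(t)-\frac{t}{\gamma t+c}=\frac{\gamma c\,(t-\alpha)(t-\beta)}{(\gamma\alpha+c)(\gamma\beta+c)(\gamma t+c)} .$$

The right-hand sides vanish at $\alpha$ and $\beta$. They are nonnegative at every eigenvalue, because no eigenvalue lies in $]\alpha,\beta[$. Set $t=\lambda_j$, multiply by $(x,z_j)^2$ and sum over $j$, noting that $t\,h(t)$ is affine in $t$. $\square$

Next we evaluate one pair of vectors, which will turn out to be extremal. Let

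$$x_*=\sqrt{\frac{\beta-1}{\beta-\alpha}}\;z_k+\sqrt{\frac{1-\alpha}{\beta-\alpha}}\;z_{k+1},\qquad y_*=Lx_*\in\mathcal Z .$$

Then $|x_*|=\|x_*\|_A=1$ and $|(A-I)x_*|^2=D$. Equality in (2.2) gives $(x_*,A^{-1}x_*)=\xi$.

**Lemma 2.2.** *We have*

$$\lambda(y_*)=\lambda_{k,k+1}(1,\gamma),\qquad h(\lambda(y_*))=\rho,\qquad \|\rho y_*-A^{-1}x_*\|_A=\gamma\|x_*-A^{-1}x_*\|_A .$$

*Proof.* By (2.1),

$$(x_*,y_*)=\gamma+c\xi=\rho,\qquad (y_*,Ay_*)=\gamma^2+2\gamma c+c^2\xi=\gamma^2+c(\gamma+\rho)=1 .$$

On $\mathcal Z$ we have $A^{-1}=\xi I-(A-I)/(\alpha\beta)$. Hence

$$y_*=\rho x_*-\frac{\rho-\gamma}{\alpha+\beta-1}\,(A-I)x_* .$$

The two terms are orthogonal, so $\lambda(y_*)=|y_*|^{-2}$ is the number (1.4). Equality in (2.3) gives $h(\lambda(y_*))=(y_*,L^{-1}y_*)=(y_*,x_*)=\rho$. Finally,

$$\|\rho y_*-A^{-1}x_*\|_A^2=\xi-\rho^2=\gamma^2(\xi-1)=\gamma^2\|x_*-A^{-1}x_*\|_A^2 .\qquad\square$$

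We can now prove the central estimate. For $\theta=\lambda(x)$, condition (2.4) below is satisfied by the PINVIT iterate of $x$.

**Theorem 2.3.** *Let $\gamma\in[0,1[$ and $\theta\in[\lambda_k,\lambda_{k+1}[$. Suppose that $x\neq0$, $\lambda(x)\le\theta$ and*

$$\|y-\theta A^{-1}x\|_A\le\gamma\,\|x-\theta A^{-1}x\|_A. \tag{2.4}$$

*Then $y\ne0$ and $\lambda(y)\le\lambda_{k,k+1}(\theta,\gamma)$.*

*Proof.* Normalize $\theta=1$. We may assume $\gamma>0$: if (2.4) holds for $\gamma=0$, then it holds for all $\gamma\in\,]0,1[$, and (1.4) is continuous in $\gamma$.

Since $\lambda(x)\le1$, inequality (2.2) gives $(x,A^{-1}x)\ge\xi|x|^2$, and hence $(x,Lx)\ge\rho|x|^2$. Square (2.4), and use $(x,Ax)\le|x|^2$ and then (2.1), to obtain

$$\begin{aligned}
2(x,y)-(y,Ay)&\ge(1-\gamma^2)(x,A^{-1}x)+\gamma^2|x|^2\\
&=c\rho\,(x,A^{-1}x)+\gamma\,(x,Lx)\\
&\ge c\rho\,(x,A^{-1}x)+\gamma\rho\,|x|^2=\rho\,(x,Lx).
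\end{aligned}$$

In particular $y\ne0$. Completing the square, we find

$$0\le\|y-\rho Lx\|_{L^{-1}}^2=(y,L^{-1}y)-2\rho(x,y)+\rho^2(x,Lx)\le(y,L^{-1}y)-\rho\,(y,Ay).$$

By (2.3) and Lemma 2.2, this implies $h(\lambda(y))\ge\rho=h(\lambda(y_*))$. Since $h$ is strictly decreasing, $\lambda(y)\le\lambda(y_*)=\lambda_{k,k+1}(1,\gamma)$. $\square$

## 3. THE SUBSPACE ITERATION (SPINVIT)

Let $V_i$ and $\tilde V_i$ consist of the first $i$ columns of $V$ and $\tilde V$, and let $\Theta_i=\operatorname{diag}(\theta_1,\dots,\theta_i)$. The next lemma shows that every nonzero vector in $\operatorname{span}(\tilde V_i)$ is covered by Theorem 2.3 with $\theta=\theta_i$.

**Lemma 3.1.** *Assume (1.1)–(1.3). For $0\ne w\in\mathbf R^i$ let $x=V_iw$ and $y=\theta_i\tilde V_i\Theta_i^{-1}w$. Then $\lambda(x)\le\theta_i$, $y\ne0$, and (2.4) holds with $\theta=\theta_i$.*

*Proof.* The inequality $\lambda(x)\le\theta_i$ follows from (1.2). Put $\hat x=\theta_iA^{-1}x\neq0$ and $v=\theta_iV_i\Theta_i^{-1}w$. Then

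$$V_i^TA(v-\hat x)=\theta_iw-\theta_iw=0,$$

so $v$ is the $A$-orthogonal projection of $\hat x$ onto $\operatorname{span}(V_i)$. The first $i$ columns of (1.3) give $y-\hat x=(I-B^{-1}A)(v-\hat x)$. Therefore

$$\|y-\hat x\|_A\le\gamma\|v-\hat x\|_A\le\gamma\|u-\hat x\|_A\qquad\text{for all }u\in\operatorname{span}(V_i).$$

The choice $u=x$ gives (2.4), and the choice $u=0$ gives $y\ne0$. $\square$

**Theorem 3.2.** *Let $A$ be symmetric positive definite and let $\gamma\in[0,1[$.*

(a) *Under (1.1)–(1.3), the matrix $\tilde V$ has rank $s$. For all $i$ and $k$ with $\theta_i\in[\lambda_k,\lambda_{k+1}[$,*

$$\theta_i'\le\lambda_{k,k+1}(\theta_i,\gamma). \tag{3.1}$$

(b) *Let $1\le i\le s<n$, and let $\theta\in[\lambda_k,\lambda_{k+1}[$ be the $i$th Ritz value of some $s$-dimensional subspace. Then there are a matrix $V$ satisfying (1.2) with $\theta_i=\theta$, and a symmetric positive definite $B$ satisfying (1.1), for which (3.1) is an equality for this $i$.*

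*Proof.* (a) By Lemma 3.1, each $\tilde V_i$ has rank $i$. By Theorem 2.3, the Rayleigh quotient is at most $\lambda_{k,k+1}(\theta_i,\gamma)$ on the $i$-dimensional subspace $\operatorname{span}(\tilde V_i)$ of $\operatorname{span}(\tilde V)$. The Courant–Fischer principle gives (3.1).

(b) Normalize $\theta=1$. Interlacing gives $\lambda_i\le\theta\le\lambda_{i+n-s}$, and in particular $i\le k$.

Suppose first that $\theta=\lambda_k$. Then $j=\min\{k,\,i+n-s\}$ satisfies $j\ge i$ and $\lambda_j=\theta$. Take $V=[z_{j-i+1},\dots,z_{j+s-i}]$ and $B=A$. Then $\tilde V=V$, and both sides of (3.1) equal $\theta$.

Now suppose that $\theta>\lambda_k$. Then $k+1\le i+n-s$, so we can take

$$V=[z_1,\dots,z_{i-1},\;x_*,\;z_{k+2},\dots,z_{k+1+s-i}],$$

where either list of eigenvectors may be empty. This matrix satisfies (1.2) with $\theta_i=1$.

By Lemma 2.2, the vectors $d=\gamma(x_*-A^{-1}x_*)$ and $e=\rho y_*-A^{-1}x_*$ have the same $A$-norm. Let $u=d-e$. Define $H=I-2uu^TA/(u^TAu)$ if $u\neq0$, and $H=I$ otherwise. Then $H$ is an $A$-isometry with $Hd=e$. The matrix $B^{-1}=(I-\gamma H)A^{-1}$ equals $(1-\gamma)A^{-1}$ plus a symmetric positive semidefinite matrix, so it is symmetric positive definite. It satisfies (1.1) because $I-B^{-1}A=\gamma H$.

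The step (1.3) leaves the eigenvector columns of $V$ unchanged and replaces $x_*$ by $A^{-1}x_*+Hd=\rho y_*\in\mathcal Z$. The columns of $\tilde V$ are thus both orthogonal and $A$-orthogonal, so the new Ritz values are their Rayleigh quotients. Since $\lambda(y_*)\in[\lambda_k,\lambda_{k+1}]$, these are still in nondecreasing order. Hence $\theta_i'=\lambda(y_*)=\lambda_{k,k+1}(1,\gamma)$. $\square$

As in [8], equality is not asserted for all $i$ simultaneously. The only case outside (3.1) is $\theta_i=\lambda_n$, where $\theta_i'\le\theta_i$ is trivial.

**3.1. The short form of the estimate.** The convergence factor of Knyazev and Neymeyr [4] can be read off from $L$.

**Corollary 3.3.** *Assume (1.1)–(1.3) and $\theta_i\in[\lambda_k,\lambda_{k+1}[$. Then $\theta_i'\le\theta_i$ and*

$$\frac{\theta_i'-\lambda_k}{\lambda_{k+1}-\theta_i'}\le\left(\gamma+(1-\gamma)\frac{\lambda_k}{\lambda_{k+1}}\right)^2\frac{\theta_i-\lambda_k}{\lambda_{k+1}-\theta_i}.$$

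*Proof.* Normalize $\theta_i=1$. By (3.1) and $\rho\ge1$ we have $\theta_i'\le\lambda(y_*)\le1$. The function $(t-\alpha)/(\beta-t)$ increases for $t<\beta$. At $t=\lambda(az_k+bz_{k+1})$ with $a\ne0$, it equals $(b/a)^2$. Passing from $x_*$ to $y_*=Lx_*$ multiplies $b/a$ by

$$0<\frac{\gamma+c/\beta}{\gamma+c/\alpha}=\frac\alpha\beta+\frac{\gamma(1-\alpha/\beta)}{\gamma+c/\alpha}\le\gamma+(1-\gamma)\frac\alpha\beta ,$$

where we used $\gamma+c/\alpha\ge\gamma+c\xi=\rho\ge1$. $\square$

## 4. AN EXAMPLE

The constants can be followed in exact arithmetic for $\lambda_k=1/2$, $\lambda_{k+1}=4$, $\theta=1$ and $\gamma=1/2$. Here

$$D=\tfrac32,\qquad\xi=\tfrac74,\qquad\rho=\tfrac54,\qquad c=\tfrac37,$$

and

$$x_*=\frac{\sqrt6\,z_k+z_{k+1}}{\sqrt7},\qquad y_*=\frac{38\sqrt6\,z_k+17z_{k+1}}{28\sqrt7}.$$

Both (1.4) and direct evaluation of $\lambda(y_*)$ give $784/1279\approx0.613$. Thus one step takes a Ritz value $\theta_i=1$ to at most this number, whatever the rest of the spectrum and the other Ritz values may be. Corollary 3.3 gives the weaker bound $52/77\approx0.675$.

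## 5. CONCLUSION

For a real symmetric positive definite matrix and a preconditioner satisfying (1.1), the sharp Ritz value estimates of [8] follow from one completed square with the weight $L$. The spectrum enters the vector estimate only through the inequality $(\lambda_j-\lambda_k)(\lambda_j-\lambda_{k+1})\ge0$. The subspace enters only through an $A$-orthogonal projection. The same matrix $L$ produces the vector that attains the bound.

## APPENDIX A. THE ORIGINAL FORM OF THE BOUND

This appendix serves only to compare notation. Let

$$P=\lambda_k\lambda_{k+1},\qquad m=\lambda_k+\lambda_{k+1}-\theta,\qquad q=\theta\lambda_k+\theta\lambda_{k+1}-\lambda_k^2-\lambda_{k+1}^2 .$$

Then $P+D=\theta m$, $m^2+D=P-q$ and $P\rho^2=\theta m-\gamma^2D$. Multiplying the bracket in (1.4) by $Pm^2$ gives

$$P\rho^2(m^2+D)-2\gamma DP\rho+\gamma^2DP=\gamma^2Dq-2\gamma DP\rho-\theta m(q-P).$$

Hence

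$$\lambda_{k,k+1}(\theta,\gamma)=\frac{\theta Pm^2}{\gamma^2Dq-2\gamma\sqrt P\,D\sqrt{P+(1-\gamma^2)D}-\theta m(q-P)} .$$

This is formula (2.5) of [8], except that our copy of that paper has $q$ in place of the last factor $q-P$. That reading is a misprint: it contradicts both formula (2.8) of [8] and the identity $\lambda_{k,k+1}(\theta,1)=\theta$ used there. The expression above satisfies both.
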